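# Runtime Analysis of Neuroevolution in High Dimensions: Weights and Topology in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime analyses of neuroevolution have so far treated networks with two inputs, and either the network was small and fixed or its weights were assumed to be optimal. We prove polynomial bounds for evolving both the size and the weights of a hidden layer when the dimension $D$ and the number $k$ of required neurons grow. We keep the networks, the fitness function and the harmonic mutation of Fischer, Larsen and Witt, and add growth, a protected tuning phase, crossover and speciation. On every non-degenerate union of $k$ possibly overlapping caps of the unit sphere, $D\ge6$, the resulting algorithm finds a network of exactly $k$ neurons with error at most $\varepsilon$. The expected time is polynomial in $D$, $k$, the inverse non-degeneracy parameter and $\log(1/\varepsilon)$. For $k\le D-2$, it reaches error $\varepsilon$ on every union of $k$ caps in time polynomial in $D$ and $1/\varepsilon$. The proofs rest on temporary neurons that hide all but one piece of the target's boundary while another neuron is tuned. In contrast, the original (1+1) NA needs time exponential in $k$ on $k$ equally spaced arcs, whatever its number of neurons.

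## 1 Introduction

*Neuroevolution* builds artificial neural networks (ANNs) by variation and selection. Its main promise is to find topology and weights together, even for activation functions that have no useful derivative. The best-known method, NEAT [SM02], starts from a minimal network, adds neurons by mutation, recombines networks, and uses species to protect new structures until their weights have adapted.

Runtime analysis has only begun to examine this promise. Fischer, Larsen and Witt [FLW23] introduced the (1+1) NA, which evolves an OR of threshold neurons to classify the points of the unit sphere. Their bounds concern two inputs and one or two neurons. Fischer, Warwicker and Witt [FWW24] extended the model to other activation functions and fitness measures. Lv et al. [LQS24, LQL+25] analyzed architecture search on planar problems, assuming that optimal weights are supplied for each architecture. Lin and Chen [LC26] bounded the regret of selection from a finite pool of architectures. In the related theory of evolvability, simple mutations are known to learn a single halfspace in any dimension [KVV10, Fel11], and richer classes can be reached by encoding a learning algorithm in the mutation operator [Fel08].

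The questions left open in [FLW23] include higher dimensions, a growing number of neurons, evolving topologies, more general problems, and logarithmic dependence on the precision. Together they ask whether a simple neuroevolutionary algorithm can efficiently find the functions that its networks can represent. We answer this positively for an algorithm made of simplified components of NEAT. Theorem 1 shows that it recovers the minimal topology and the weights of every non-degenerate target in polynomial time. Theorem 2 gives a polynomial bound without the non-degeneracy assumption, provided that the target ignores two directions of the input space. Theorem 3 shows that the original algorithm does not scale with the number of neurons. To our knowledge, these are the first runtime bounds for neuroevolution that are polynomial in both the dimension and the number of hidden neurons.

The difficulty is that a random neuron is exponentially unlikely to be close to a target neuron, while a hill-climber sees the signals of all target neurons at once. Our analysis uses a neuron that looks useless. If its bias is close to $-1$, it fires everywhere except in a small window. With inverse polynomial probability, the target looks like a single halfspace inside this window. A second neuron, tuned next to the first, then sees only this halfspace, and we prove that it converges to it at a linear rate. Afterwards a deletion removes the first neuron, which has served as a *scaffold*.

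Isolating one facet is an old idea in learning with membership queries [Bau91, KP98], and a random halfspace is used for a similar purpose in [APS26]. Since the exact fitness of a tiny cap reveals the label of its center, we claim nothing new about learnability as such. Our contribution is that blind variation and selection carry out the whole process, including the removal of all superfluous neurons. Like [FLW23], we assume exact fitness values. This matters here, because the windows have exponentially small volume. The degrees of our polynomials are large, and we do not optimize them.

Section 2 defines the networks, the algorithm and the problems. Section 3 contains the runtime results, and Section 4 concludes.

## 2 Preliminaries

### 2.1 ANNs with Two Layers

Let $S$ be the unit sphere in $\mathbb R^D$ and $\sigma$ its uniform distribution. For $a=(w,b)\in\mathbb R^{D}\times\mathbb R$, put
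$$\ell_a(x)=\langle w,x\rangle-b,\qquad C(a)=\{x\in S\mid \ell_a(x)\ge0\}.$$
We call $a$ a *neuron* if $\|w\|=1$, and $C(a)$ its *cap*. Note that $|\ell_z(x)|\le2\|z\|$ for all $z\in\mathbb R^{D+1}$ and $\|x\|^2\le3$. We measure the distance between two hyperplanes by
$$d(a,a')=\min\{\|a-a'\|,\|a+a'\|\}.$$

A *network* $X$ is a finite list of neurons joined by an OR. It classifies the union $C(X)$ of their caps as positive. For a target $T\subseteq S$, let
$$\mathrm{fp}(X)=\sigma(C(X)\setminus T),\qquad \mathrm{fn}(X)=\sigma(T\setminus C(X)).$$
The fitness is $f(X)=1-\mathrm{fp}(X)-\mathrm{fn}(X)$, as in [FLW23]. We call $X$ *sound* if $\mathrm{fp}(X)=0$. Since
$$2\,\mathrm{fp}(X)=\sigma(C(X))-f(X)+f(\emptyset),\tag{1}$$
the value $\mathrm{fp}(X)$ carries no information about $T$ beyond that given by $f$.

### 2.2 Algorithms

A *random neuron* has independent uniform $w\in S$ and $b\in[-1,1]$. We apply harmonic mutation [DRWW11, FLW23] with resolution $r$ to Cartesian coordinates. Each of the $D+1$ coordinates is changed independently with probability $1/(D+1)$ by adding $\pm j/r$. The sign is uniform, and $j\in\{1,\dots,r\}$ has probability $1/(jH_r)$, where $H_r=\sum_{i\le r}1/i$. The result is divided by $\|w\|$, which does not change its cap. A mutation giving $w=0$ is undone.

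For $1/r\le h\le1/2$, the interval $[rh,2rh]$ contains at least $rh/2$ integers. Hence a mutation changes only a given coordinate, in a given direction and by an amount in $[h,2h]$, with probability at least
$$\frac1{8e(D+1)H_r}.\tag{2}$$

> **Algorithm 1: Growing Neuroevolution Algorithm (GNA)**, with parameters $N,\tau,r$.
>
> Evaluate the empty network and let the population $P$ consist of it. Repeat the following *generation*.
>
> 1. Choose $X,X'\in P$ independently and uniformly.
> 2. *Growth.* Choose $j\ge1$ with probability $2^{-j}$. Append $j$ random neurons to a copy $Y$ of $X'$, and evaluate $Y$.
> 3. *Tuning.* Repeat $\tau$ times: mutate the last neuron of $Y$, and keep the change unless $f$ decreases.
> 4. *Crossover and mutation.* Concatenate $X$ and $Y$ into a list of $m$ neurons. Independently for each neuron, delete it with probability $1/(3m)$, mutate it with probability $1/(3m)$, and otherwise keep it. Evaluate the result $Z$.
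> 5. *Speciation.* Discard $Z$ if it has more than $N$ neurons. Otherwise, add it to $P$ if no member has the same size. If there is such a member, replace it by $Z$ unless it has a lexicographically smaller value of $(\mathrm{fp},-f)$.

None of these operators is new. Tuning only the newest neuron goes back to cascade correlation [FL90] and Cascade-NEAT [KM09]. Species defined by the number of neurons appear in [HB16]. False positives have priority in Step 5 because further neurons can never repair them. After Theorem 2 we discuss a variant that compares networks by $f$ alone.

**Optimization time.** We count fitness evaluations, of which a generation uses $\tau+2$. The member of $P$ with $m$ neurons is the *incumbent* of size $m$. Once it is sound, it stays sound and its value of $\mathrm{fn}$ never increases. The empty network never leaves $P$.

### 2.3 Problems

Our targets are the sets $T=C_1\cup\dots\cup C_k$, where $C_i=C(a_i^*)$ for distinct neurons $a_i^*$ with biases in $(-1,1)$. The caps may overlap. To identify a cap, we need some of its boundary to be visible.

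**Definition 1.** Let $0<\rho\le1/2$. The cap $C_i$ is *$\rho$-exposed* if $\rho\le\sigma(C_i)\le1-\rho$ and at least a $\rho$-fraction of the points $y$ of its boundary have the following property: within distance $\rho$ of $y$, the sets $T$ and $C_i$ coincide up to a null set. The target is *$\rho$-regular* if all its caps are $\rho$-exposed and $d(a_i^*,a_j^*)\ge\rho$ for $i\ne j$.

This takes the place of the requirement in [FLW23] that arcs be disjoint and of constant length. Here $\rho$ may tend to zero, and most of each boundary may be hidden.

### 2.4 Tools from Convex Geometry

We use the following classical facts; see [Sch14] for background. The symbol $\operatorname{vol}$ denotes volume in the dimension of the set concerned.

**(G1)** The orthogonal projection of the uniform distribution on a sphere in $\mathbb R^m$ to $m-2$ dimensions is uniform on a ball. Indeed, $j$ coordinates of a uniform unit vector have density proportional to $(1-\|x\|^2)^{(m-j-2)/2}$.

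**(G2)** For a convex body $K\subseteq\mathbb R^m$, a $j$-dimensional subspace $V$ and any $x$, the volume of the projection of $K$ to $V$ times $\operatorname{vol}(K\cap(x+V^\perp))$ is at most $\binom mj\operatorname{vol}K$ [RS58]. So if $K$ contains a ball of radius $s$, the one- and two-dimensional marginals of its uniform distribution have densities at most $m/(2s)$ and $m^2/(2\pi s^2)$.

**(G3)** The volumes of parallel sections of a convex body form a log-concave, hence unimodal, function (Brunn's theorem).

We also use two elementary observations. A unimodal density on an interval of length $L$ is at least $q/L$ at every point with mass at least $q$ on both sides. A random variable with density at most $B$ has mean absolute value at least $1/(4B)$.

## 3 Runtime Analysis

We begin with the main result.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let $D\ge6$ and $0<\varepsilon<1$, let $T$ be a $\rho$-regular union of $k$ caps, and put $M=Dk/\rho$. Suppose that*
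$$N\ge ck\ln M,\qquad r\ge M^c/\varepsilon,\qquad \tau\ge M^c\ln^2r.$$
*Then, after an expected number of at most $M^cN^5\tau\ln^2r$ evaluations, the GNA has a sound incumbent with exactly $k$ neurons and fitness at least $1-\varepsilon$. Suitably ordered, its neurons are within distance $\varepsilon$ of $a_1^*,\dots,a_k^*$. No network with fewer than $k$ neurons has fitness $1$.*

With the smallest admissible parameters, the bound is $(Dk/\rho)^{O(1)}\log^4(2/\varepsilon)$. To choose the parameters it suffices to know an upper bound on $M$.

The proof has three parts. Lemmas 1–4 analyze one neuron inside a window. Lemmas 5 and 6 show that the algorithm creates and uses such windows. Lemmas 7 and 8 prepare the assembly of the minimal network.

A *window* is a set $W=\{x\in S\mid\langle v,x\rangle\ge1-\eta\}$ with center $v\in S$ and height $\eta\in(0,2]$. Let $\mu$ be its uniform distribution, and let $\kappa$ be any number with $\kappa\ge2D/\eta$. The whole sphere is the window of height 2, for which every $\kappa\ge D$ is admissible. We write
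$$A\lesssim B\quad\text{if}\quad A\le\kappa^{c'}B\text{ for an absolute constant }c'.$$
As $\kappa\ge D\ge6$, this notation absorbs constants and powers of $D$.

Put $n=D-2\ge4$. Any three weight vectors lie, together with $v$, in an $n$-dimensional subspace $E$. By (G1), the projection of $\mu$ to $E$ is uniform on the convex body
$$\Omega=\{x\in E\mid \|x\|\le1,\ \langle v,x\rangle\ge1-\eta\},$$
which contains a ball of radius $\eta/2\ge n/\kappa$. Probabilities involving up to three neurons are therefore relative volumes in $\Omega$. In each argument we choose $E$ to contain the weight vectors involved.

**Lemma 1.** *Let $a=(w,b)$ and $a'=(w',b')$ be neurons, and let $t>0$.*

*(a) Under $\mu$, the density of $\ell_a$ is at most $\kappa/2$. Hence $\mu(|\ell_a|\le t)\le\kappa t$, and $\mu(C(a)\triangle C(a+z))\le2\kappa\|z\|$ for all $z$.*

*(b) $d(a,a')\cdot\mu(|\ell_a|\le t,\ |\ell_{a'}|\le t)\le4\kappa^2t^2$.*

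*(c) Suppose that $0<q\le\mu(C(a))\le1-q$. Let $Q=\Omega\cap\{\ell_a=0\}$ and $s=q/(2\kappa)$. Then $q/2\le\operatorname{vol}Q/\operatorname{vol}\Omega\le\kappa/2$, and $\Omega$ contains a ball of radius $s$ around some $x_0\in Q$. Write $Q[\gamma]=x_0+\gamma(Q-x_0)$. For $0<\lambda<1$ and $|\alpha|\le\lambda s$,*
$$Q[1-\lambda]\subseteq\{y\in E\mid\ell_a(y)=0,\ y+\alpha w\in\Omega\}\subseteq Q[1+\lambda].$$

*Proof.* Part (a) follows from (G2) and $C(a)\triangle C(a+z)\subseteq\{|\ell_a|\le2\|z\|\}$.

For (b), write $d=d(a,a')$. If $d\le4t$, use (a). Otherwise, replace $a'$ by $-a'$ if necessary so that $\langle w,w'\rangle\ge0$. If the event is nonempty, then $|b-b'|\le\|w-w'\|+2t$, which gives $\|w-w'\|\ge d/4$. The sine of the angle between $w$ and $w'$ is then at least $d/6$. In their plane, the event is contained in a parallelogram of area at most $24t^2/d$. By (G2), the density there is at most $\kappa^2/(2\pi)$.

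In (c), the volume ratio is the density of $\ell_a$ at zero, so its bounds follow from (a) and (G3). Shrink $\Omega$ by the factor $1-q/(2n)$ toward the center of its inner ball. The shrunken body retains a fraction at least $1-q/2$ of the volume. It therefore meets both sides of $\{\ell_a=0\}$ and contains a point $x_0\in Q$. By convexity, each of its points is the center of a ball of radius $\frac q{2n}\cdot\frac n\kappa=s$ in $\Omega$.

Take $x_0$ as the origin. Then $\pm\alpha w/\lambda\in\Omega$, and the two inclusions follow from
$$(1-\lambda)y+\alpha w=(1-\lambda)y+\lambda\frac{\alpha w}\lambda,\qquad
\frac y{1+\lambda}=\frac{y+\alpha w}{1+\lambda}+\frac\lambda{1+\lambda}\Bigl(-\frac{\alpha w}\lambda\Bigr).\qquad\square$$

Put $p=1/(64\kappa^2)$. In Lemmas 2–4 we fix a neuron $a^*=(w^*,b^*)$ for which the window is *balanced*, meaning $|\mu(C(a^*))-1/2|\le p$. We write $\ell_*=\ell_{a^*}$ and
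$$F(a)=\mu(C(a)\triangle C(a^*)).$$
This error is invariant under positive scaling of $a$ and continuous where $w\ne0$. It has a kink at $a^*$, but its curvature can be bounded away from that point.

**Lemma 2.** *Let $a\ne\pm a^*$ be a neuron with $p\le\mu(C(a))\le1-p$, and let $\|z\|\le p/(4\kappa^2)$. Then*
$$|F(a+z)+F(a-z)-2F(a)|\lesssim\|z\|^2/d(a,a^*).$$

*Proof.* Assume $z\neq0$. Apply Lemma 1(c) with $q=p$, and put $t=2\|z\|$ and $\lambda=t/s\le1/n$. Let $\chi=\mathbf 1_\Omega\cdot\operatorname{sgn}\ell_*$, so that
$$F(a')=\mu(C(a^*))-\frac1{\operatorname{vol}\Omega}\int_E\chi\,\mathbf 1[\ell_{a'}\ge0]\qquad\text{for }a'\in\{a,a+z,a-z\}.$$
Write points of $E$ as $y+\alpha w$ with $\ell_a(y)=0$. The second difference, multiplied by $\operatorname{vol}\Omega$, equals
$$\iint\chi(y+\alpha w)\,\operatorname{sgn}(\alpha)\,\mathbf 1\bigl[|\alpha|<|\ell_z(y+\alpha w)|\bigr]\,d\alpha\,dy.$$

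We first replace $\ell_z(y+\alpha w)$ by $\ell_z(y)$. If $y+\alpha w\in\Omega$, then $\|y\|^2\le1+b^2\le2$, so both values have modulus at most $t$. Thus only $|\alpha|\le t$ and $y\in Q[1+\lambda]$ matter, and there the two values differ by at most $t^2$. The replacement changes the integral by at most $4t^2\operatorname{vol}Q[1+\lambda]\lesssim t^2\operatorname{vol}\Omega$.

The new indicator is even in $\alpha$, so the new integral has modulus at most
$$\int_{Q[1+\lambda]}\int_0^t|\chi(y+\alpha w)-\chi(y-\alpha w)|\,d\alpha\,dy.$$
The shell $Q[1+\lambda]\setminus Q[1-\lambda]$ has volume at most $2en\lambda\operatorname{vol}Q$. It contributes $\lesssim t^2\operatorname{vol}\Omega$. For $y\in Q[1-\lambda]$, both points $y\pm\alpha w$ lie in $\Omega$. The integrand then vanishes unless $\ell_*$ has different signs at these points, which forces $|\ell_*(y+\alpha w)|\le2t$. By Lemma 1(b), this part contributes $\lesssim t^2\operatorname{vol}\Omega/d(a,a^*)$. Since $d(a,a^*)\le3$, the claim follows. $\square$

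The next lemma shows that, once the error is slightly below $1/2$, there are no local optima and no ridges on which mutation could stall.

**Lemma 3.** *Let $a$ be a neuron with $F(a)\le1/2-3p$ and $\Delta=\|a-a^*\|>0$. Then $\Delta\lesssim F(a)\lesssim\Delta$. Moreover, there are a coordinate, a direction and a number $h$ with $\Delta\lesssim h\le1/2$ such that every step of length in $[h,2h]$ in this coordinate and direction decreases $F$ by $\gtrsim\Delta$.*

*Proof.* Lemma 1(a) gives $F(a)\le2\kappa\Delta$. It also gives $1/2\le1-F(a)\le2\kappa\|a+a^*\|$. The assumption implies $2p\le\mu(C(a))\le1-2p$. In particular $|b|\le1$ and $\Delta\le3$, so
$$d(a,a^*)\ge\Delta/(12\kappa).$$

*Smoothness.* Let $U$ be the ball of radius $R=p\Delta/(120\kappa^2)$ around $a$ in $\mathbb R^{D+1}$. Normalizing a point of $U$ gives a neuron within $3R$ of $a$. Its cap has $\mu$-measure in $[p,1-p]$, and its distance $d$ from $a^*$ is at least $\Delta/(24\kappa)$. By Lemma 2 and scale invariance, all second differences of $F$ within $U$ are at most $L\|z\|^2$ in modulus, where $L\lesssim1/\Delta$. As $F$ is continuous, $F+\frac L2\|\cdot\|^2$ is convex and $F-\frac L2\|\cdot\|^2$ is concave on $U$. Hence $F$ is differentiable at $a$, and
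$$F(a+z)\le F(a)+\langle\nabla F(a),z\rangle+\tfrac L2\|z\|^2\qquad(\|z\|\le R).\tag{3}$$

*Slope.* Passing from $a$ to $a+ta^*$ with $t>0$ creates no new errors. Up to a null set, it corrects exactly the points with $\ell_a\ell_*<0$ and $|\ell_a|<t|\ell_*|$. Take $Q,x_0,s$ from Lemma 1(c) with $q=p$, and let $A$ be the mean of $|\ell_*|$ on $Q$. Divide the measure of the corrected set by $t$ and let $t\to0$. Dominated convergence gives
$$-\langle\nabla F(a),a^*\rangle=\frac{\operatorname{vol}Q}{\operatorname{vol}\Omega}A\ge\frac p2A.$$
Scale invariance gives $\langle\nabla F(a),a\rangle=0$. Therefore $\|\nabla F(a)\|\,\Delta\ge pA/2$.

To bound $A$, let $\xi=w^*-\langle w^*,w\rangle w$. On $Q$ we have $\ell_*(y)=\ell_*(x_0)+\langle\xi,y-x_0\rangle$. Applying (G2) to $Q$ gives $A\ge s\|\xi\|/(2n)$. Also $A\ge|\ell_*(x_0)|-2\|\xi\|$. Choose $\zeta\in\{-1,1\}$ with $\zeta\langle w^*,w\rangle\ge0$. Then
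$$\|w^*-\zeta w\|\le\sqrt2\,\|\xi\|,\qquad b^*-\zeta b=\langle w^*-\zeta w,x_0\rangle-\ell_*(x_0).$$
Consequently,
$$\Delta\lesssim d(a,a^*)\le3\|\xi\|+|\ell_*(x_0)|\lesssim A.$$

Some partial derivative of $F$ at $a$ thus has modulus $\gamma\gtrsim1$. Put $h=\frac12\min\{R,\gamma/L\}\gtrsim\Delta$. By (3), a downhill step of length in $[h,2h]$ in this coordinate gains at least $\gamma h/2\gtrsim\Delta$. Since $F\ge0$, this also proves $F(a)\gtrsim\Delta$. $\square$

From now on we assume
$$r\ge\kappa^{c_0}\qquad\text{and}\qquad\tau\ge\kappa^{c_0}\ln^2r\tag{4}$$
for a sufficiently large absolute constant $c_0$.

**Lemma 4.** *Start from a random neuron and perform $\tau$ mutations, accepting those that do not increase $F$. With probability $\gtrsim1$, the final neuron satisfies $\|a-a^*\|\lesssim1/r$.*

*Proof.* Let $u=\int x\operatorname{sgn}\ell_*(x)\,d\mu$. For fixed $w$ and uniform $b$, a point $x$ is classified as positive with probability $(1+\langle w,x\rangle)/2$. Hence
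$$\mathrm E_b[F(w,b)]=\tfrac12-\tfrac12\langle w,u\rangle.$$
By Lemma 1(a) and balance,
$$\|u\|\ge\langle w^*,u\rangle=\int|\ell_*|\,d\mu+b^*\!\int\operatorname{sgn}\ell_*\,d\mu\ge\frac1{2\kappa}-2p\ge\frac1{4\kappa}.$$
By Lemma 1(a) for the whole sphere, $\langle w,u\rangle\ge\|u\|/(2\kappa)$ with probability at least $1/4$. In that case $\mathrm E_b[F]\le1/2-4p$, and Markov's inequality gives $F\le1/2-3p$ with probability at least $2p$. We condition on such a start. Selection preserves this inequality.

By Lemma 3 there is a threshold $F_0$ with $1/r\le F_0\lesssim1/r$ such that $F>F_0$ implies $h\ge1/r$. By Lemma 3 and (2), a step from such a neuron decreases $F$ in expectation by $\gtrsim F/\ln r$. This is a multiplicative drift [DJW12]. By (4), the expectation of $F\cdot\mathbf 1[F>F_0]$ after $\tau$ steps is at most $1/(2r)$. So $F\le F_0$ with probability at least $1/2$, and Lemma 3 bounds the distance to $a^*$. $\square$

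We return to a target with many caps. Fix
$$\eta_0=\Bigl(\frac\rho{8D}\Bigr)^2,\qquad\kappa=\frac{128D^3k}{\rho^2}.$$
This $\kappa$ is admissible for all heights $\eta\ge\eta_0$, and $k\lesssim1$ and $1/\rho\lesssim1$. A window *isolates* $C_i$ if it is balanced for $a_i^*$ and $T\cap W=C_i\cap W$ up to a null set.

**Lemma 5.** *Let $C_i$ be $\rho$-exposed and $\eta\in[\eta_0,2\eta_0]$. A window of height $\eta$ with uniformly random center isolates $C_i$ with probability $\gtrsim1$.*

*Proof.* The angular radius of the window is $\theta\le\pi\sqrt{\eta/2}\le\rho/(2D)$. Describe its center $v$ by its angle $\varphi$ from the center of $C_i$ and by the boundary point $y$ of $C_i$ on the same meridian. These are independent, and $y$ is uniform. Let $\varphi^*$ be the angular radius of $C_i$ and $J=[\varphi^*-\theta,\varphi^*+\theta]$.

The density of $\varphi$ is proportional to $\sin^{D-2}\varphi$ and hence unimodal. It is at most $D/2$ by Lemma 1(a) for the whole sphere. Every point of $J$ thus has mass at least $\rho/2$ on both sides. So $J\subseteq(0,\pi)$, and the density on $J$ is at least $\rho/(2\pi)$.

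The value $\mu(C_i)$ depends only on $\varphi$. It equals 1 and 0 at the two ends of $J$. It is $2\kappa$-Lipschitz by Lemma 1(a), since we may rotate the cap instead of the window. The window is therefore balanced on a subinterval of $J$ of length $p/\kappa$. For $\varphi\in J$, the window lies within distance $2\theta\le\rho$ of $y$. By Definition 1, the probability of isolation is at least $\rho\cdot\frac\rho{2\pi}\cdot\frac p\kappa$. $\square$

**Lemma 6.** *There is a number $\delta$ with $1/r\le\delta\lesssim1/r$ such that the following holds. Fix $X\in P$ and a $\rho$-exposed cap $C_i$. Call a neuron $\hat a$ a copy of $C_i$ if $C(\hat a)\subseteq C_i$ and $\sigma(C_i\setminus C(\hat a))\le\delta$. In one generation, each of the following outcomes for $Z$ has probability $\gtrsim1/(N^5\ln r)$:*

1. *$X$ with a copy of $C_i$ added;*
2. *$X$ with a prescribed neuron replaced by a copy of $C_i$;*
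3. *$X$ with a prescribed neuron deleted.*

*Proof.* With probability at least $(N+1)^{-2}/4$, the parents are $X$ and the empty network, and two neurons are appended. In Step 4, any prescribed pattern that deletes or selects for mutation at most three neurons and keeps the others has probability at least $\frac13(3N+6)^{-3}$. Deleting both new neurons and the prescribed one gives outcome 3.

For the other outcomes, write the first new neuron, the scaffold, as $(-v,\eta-1)$. Up to a null set, it fires exactly outside the window $W$ with center $v$ and height $\eta$. We have $\eta\in[\eta_0,2\eta_0]$ with probability $\eta_0/2$. By Lemma 5, the window therefore isolates $C_i$ with probability $\gtrsim1$. In that case, as a function of the second neuron $a$,
$$f(Y)=\text{const}-\sigma(W)\,F(a),$$
where $F$ is defined with $a^*=a_i^*$. Step 3 is then exactly the process of Lemma 4. With probability $\gtrsim1$ it ends within distance $\Delta_0$ of $a_i^*$, where $1/r\le\Delta_0\lesssim1/r$. By (4), $\Delta_0\le1/4$.

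Let Step 4 delete the scaffold, mutate the tuned neuron and, for outcome 2, delete the prescribed neuron. By (2), with probability $\gtrsim1/\ln r$ the mutation only raises the bias, by an amount in $[2\Delta_0,4\Delta_0]$. The result $\hat a$ satisfies $\ell_{\hat a}\le\ell_{a_i^*}$ on $S$ and $\|\hat a-a_i^*\|\le5\Delta_0$. By Lemma 1(a), it is a copy for $\delta=10\kappa\Delta_0$. $\square$

Keeping one solution per size lets the algorithm imitate greedy covering, an argument familiar from [FHH+10].

**Lemma 7.** *Suppose that some cap is $\rho$-exposed. Let $\beta$ be the measure of the part of $T$ outside all $\rho$-exposed caps, and let $m\le N$. After an expected number $\lesssim mN^5\ln r$ of generations, the incumbent of size $m$ is sound and has*
$$\mathrm{fn}\le\beta+(1-1/k)^m+k\delta.$$

*Proof.* The empty network satisfies the claim for $m=0$. Suppose that the incumbent $X$ of size $m<N$ satisfies it, which then remains true. In each generation, some exposed cap has $\sigma(C_i\setminus C(X))\ge(\mathrm{fn}(X)-\beta)/k$. Adding a copy of it gives a sound network $Z$ with
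$$\mathrm{fn}(Z)-\beta\le(1-1/k)(\mathrm{fn}(X)-\beta)+\delta\le(1-1/k)^{m+1}+k\delta.$$
By Lemma 6, the expected waiting time for this is $\lesssim N^5\ln r$ generations. $\square$

The incumbents need not consist of copies, because any better network may displace them. The following lemma recovers their structure from their fitness.

**Lemma 8.** *There is an absolute constant $c_1$ with the following property. Let $C_i$ be $\rho$-exposed, and let $X$ be a sound network with $m$ neurons and $\mathrm{fn}(X)\le g$, where $0<g\le\kappa^{-c_1}$. Then some neuron $a$ of $X$ satisfies $\|a-a_i^*\|\le\kappa^{c_1}mg$.*

*Proof.* Write $a^*=a_i^*$. Over all windows of height $\eta_0$, the mean of $\mu(T\setminus C(X))$ is $\mathrm{fn}(X)$. By Lemma 5, some isolating window has $\mu(T\setminus C(X))\le t/16$, where $0<t\lesssim g$. For large $c_1$ we have $t\le1/(16\kappa)$.

Consider the layer $\{0\le\ell_*\le t\}\subseteq T$ in this window. By balance and Lemma 1(a), every level in $[0,t]$ has mass at least $1/4$ on both sides. By (G3), the layer has measure at least $t/8$. Some neuron $a$ of $X$ therefore covers a part of it of measure at least $t/(16m)$.

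Apply Lemma 1(c) to $a^*$ with $q=1/4$ and $\lambda=8\kappa t$. By soundness and isolation, $\ell_a<0$ almost everywhere on $\Omega\cap\{\ell_*<0\}$. Hence $\ell_a\le0$ on $Q$. Every point of $\Omega$ in the layer is within distance $t'=t+2\lambda\lesssim t$ of $Q$, so $\ell_a\le t'$ there. It follows that
$$\frac t{16m}\le\mu(|\ell_a|\le t',\ |\ell_*|\le t').$$
Lemma 1(b) now gives $d(a,a^*)\lesssim mt\lesssim mg$.

Finally, $C(a)$ and $C(-a^*)$ differ on almost all of $W\setminus C_i$. So $\|a+a^*\|\ge1/(8\kappa)$ by Lemma 1(a). As $C(a)$ is neither empty nor all of $S$, we also have $\|a-a^*\|\le3$. Thus $\|a-a^*\|\le24\kappa\,d(a,a^*)$. $\square$

*Proof of Theorem 1.* Note that $\kappa$ is polynomial in $M$. Put
$$m_1=\lceil c_2k\ln\kappa\rceil,\qquad g_0=\kappa^{-c_3}m_1^{-2},$$
with constants $c_2,c_3\ge1$ fixed below. Call a network *accurate* if it is sound, has at most $m_1$ neurons, and has $\mathrm{fn}\le g_0$.

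Let $X$ be accurate with $\mathrm{fn}(X)\le g$, where $0<g\le g_0$. If $c_3\ge c_1$, Lemma 8 provides *key neurons* $a_1,\dots,a_k$ in $X$ with $\|a_i-a_i^*\|\le\Delta:=\kappa^{c_1}m_1g$. We fix $c_3$, independently of $c_2$, so large that also
$$2\Delta<\rho\qquad\text{and}\qquad\frac{16k\kappa^2\Delta^2}\rho\le\frac g{4k}.\tag{5}$$
By regularity the key neurons are distinct. In particular, no network with fewer than $k$ neurons has fitness 1.

Next fix $c_2$ so large that $(1-1/k)^{m_1}\le\kappa^{-c_2}\le g_0/2$. This is possible because $m_1\le2c_2\kappa^2$. Now $m_1\lesssim1$ and $g_0\gtrsim1$. A large constant $c$ in the theorem ensures $N\ge m_1$ and (4). It also makes $\delta/\varepsilon$ smaller than any fixed power of $1/\kappa$ needed below. In particular, $4k\delta\le\min\{g_0,\varepsilon\}$.

By Lemma 7 with $\beta=0$, the incumbent of size $m_1$ becomes accurate after an expected number $\lesssim N^5\ln r$ of generations. We now show how accuracy passes down to size $k$. Let $X$ be an accurate incumbent of size $m$.

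*Case 1: $g=\mathrm{fn}(X)>4k\delta$.* Choose $i$ with $\sigma(C_i\setminus C(X))\ge g/k$, and replace $a_i$ by a copy of $C_i$. Afterwards at most $\delta$ of $C_i$ is uncovered. Consider a point $x\notin C_i$ that loses its cover. It lies in $C(a_i)\setminus C_i$, so $|\ell_{a_i^*}(x)|\le2\Delta$. By soundness, up to a null set, it also lies in some $C_j$ with $j\ne i$. It is not covered by $a_j$, so $|\ell_{a_j^*}(x)|\le2\Delta$ too.

By Lemma 1(b) for the whole sphere, regularity and (5), these points have total measure at most $g/(4k)$. The offspring is sound and has
$$\mathrm{fn}\le g-\frac gk+\delta+\frac g{4k}\le\Bigl(1-\frac1{2k}\Bigr)g.$$
Since $\delta\ge1/r$, at most $\lceil2k\ln r\rceil$ such replacements lead to Case 2.

*Case 2: $\mathrm{fn}(X)\le4k\delta$.* Taking $g=4k\delta$ gives key neurons within distance $\Delta\lesssim\delta$ of the target neurons. If $m=k$, we are done, because $4k\delta$ and $\Delta$ are at most $\varepsilon$. Otherwise, delete a neuron that is not a key neuron. By Lemma 1(a), the key neurons alone miss at most $2k\kappa\Delta\le g_0$ of $T$. So the incumbent of size $m-1$ becomes accurate.

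In total, $O(m_1k\ln r)\lesssim\ln r$ successful generations suffice, and other generations cannot undo this progress. By Lemma 6, each success has an expected waiting time $\lesssim N^5\ln r$. Multiplying by $\tau+2$ completes the proof. $\square$

We now drop regularity. Caps may be tiny, hidden or almost equal, so the target neurons need not be identifiable. The fitness can still be optimized efficiently.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Let $D\ge6$ and $0<\varepsilon<1$. Let $T$ be any union of $k$ caps whose weight vectors span at most $D-2$ dimensions, and put $M=Dk/\varepsilon$. If $N\ge\lceil k\ln(4/\varepsilon)\rceil$, $r\ge M^c$ and $\tau\ge M^c\ln^2r$, then the GNA evaluates a network of fitness at least $1-\varepsilon$ within an expected number of at most $M^cN^5\tau\ln r$ evaluations.*

The condition on the span is automatic for $k\le D-2$. By (G1), it also holds for every union of halfspaces in the unit ball of $\mathbb R^{D-2}$, with any $k$, if each uniform input $x$ is padded with a random vector in $\mathbb R^2$ of length $\sqrt{1-\|x\|^2}$.

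*Proof.* Suppose first that $\sigma(T)\ge1-\varepsilon/2$. With probability $\varepsilon/(2D)$, a random neuron has bias at most $-1+\varepsilon/D$. By Lemma 1(a), it then misses at most $\varepsilon/2$ of the sphere, and the network evaluated in Step 2 is good enough.

Now let $\sigma(T)<1-\varepsilon/2$. We show that exposed caps cover all but $\varepsilon/2$ of $T$. Choose an $n$-dimensional subspace $E$ containing all target weight vectors. Let $B$ be its unit ball and $\nu$ the uniform distribution on $B$, which is the projection of $\sigma$. Write $\ell_i=\ell_{a_i^*}$. The convex body
$$K=\{x\in B\mid\ell_i(x)\le0\text{ for all }i\}$$
has $\nu(K)\ge\varepsilon/2$. Let $G_i=K\cap\{\ell_i=0\}$ and $\alpha=\varepsilon/(16k)$. Call $i$ *large* if the $(n-1)$-dimensional volume of $G_i$ is at least $\alpha\operatorname{vol}B$.

*The other indices matter little.* Define $K_t$ like $K$, but relax the constraint to $\ell_i\le t$ for every $i$ that is not large. The set $\{(x,t)\mid x\in K_t,\ 0\le t\le2\}$ is convex, so $\nu(K_t)$ is log-concave by (G3). As $t\downarrow0$, the compact sets $K_t\cap\{0\le\ell_i\le t\}$ have width at most $t$ and decrease to $G_i$. The right derivative of $\nu(K_t)$ at zero is therefore at most $k\alpha=\varepsilon/16$. Hence
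$$\ln\frac{\nu(K_2)}{\nu(K)}\le\frac\varepsilon{8\nu(K)}\le\frac14,$$
which gives $\nu(K_2)-\nu(K)\le\varepsilon/4$. The relaxed constraints are void at $t=2$. So the caps with large indices cover all but $\varepsilon/4$ of $T$.

*Large indices give exposed caps.* The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion. A convex body filling a fraction $q$ of an $m$-dimensional unit ball thus has inradius at least $q/m$. In particular, $K$ contains a ball of radius $s_1=\varepsilon/(2n)$ around some point $x_1$.

Let $i$ be large. By (G2), the $(n-1)$-dimensional unit ball has volume at most $n\operatorname{vol}B$. So $G_i$ fills a fraction at least $\alpha/n$ of such a ball and has inradius at least $\alpha/n^2$. Shrink $G_i$ by the factor $1-1/(2n)$ toward its incenter. This shows that at least half of $G_i$ is at distance at least $s_2=\alpha/(2n^3)$ from its relative boundary. By (G1), applied to the boundary sphere of $C_i$, a fraction at least $\alpha/(2n)$ of that sphere projects to such points $y$.

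Put $\rho=s_1s_2/5$. Let $x\in B$ satisfy $\|x-y\|\le\rho$ and $\ell_i(x)<0$. Then $\lambda=\ell_i(x)/\ell_i(x_1)$ lies in $(0,\rho/s_1]$, and $x=(1-\lambda)x'+\lambda x_1$ for a point $x'$ with $\ell_i(x')=0$. We have
$$\|x'-y\|\le\rho+4\lambda\le s_2.$$
Thus $x'\in G_i$, and $x$ is an interior point of $K$. So $T$ and $C_i$ coincide within distance $\rho$ of every boundary point that projects to $y$. Since $\sigma(C_i)\le1-\varepsilon/2$, the cap is $\rho$-exposed unless $\sigma(C_i)<\rho$. Caps of the latter kind have total measure at most $k\rho\le\varepsilon/4$.

We have shown $\beta\le\varepsilon/2$ for a value $\rho\ge M^{-O(1)}$. If no cap is exposed, the empty network is good enough. Otherwise, choose $c$ so that (4) holds and $k\delta\le\varepsilon/4$, and apply Lemma 7 with $m=\lceil k\ln(4/\varepsilon)\rceil$. $\square$

The priority given to false positives is not essential for Theorem 2. As in MAP-Elites [MC15], define the species of $X$ by its size and by $\lfloor\sigma(C(X))/\gamma\rfloor$, where $\gamma=\varepsilon/N$, and compare within a species by $f$ alone. By (1), every later incumbent of the species of an offspring $Z$ exceeds $\mathrm{fp}(Z)$ and $\mathrm{fn}(Z)$ by at most $\gamma/2$ each. The recursion for $\mathrm{fn}$ in Lemma 7 does not use soundness, and copies add no false positives. The $m\le N$ steps therefore add at most $\varepsilon$ to the error. The larger population costs a factor $O(\gamma^{-2})$ in Lemma 6. So this variant reaches error $2\varepsilon$ in polynomial time.

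Finally, we turn to the original (1+1) NA for $D=2$. It stores an angle index and a bias index for each of a fixed number $N$ of neurons, initialized uniformly in $\{0,\dots,r\}$. An index $j$ stands for the angle $2\pi j/r$ or the bias $2j/r-1$. Mutation adds random increments, independent of the current point, modulo $r$ for angles and modulo $r+1$ for biases. Offspring that are at least as fit are accepted. The case of $k$ equally spaced arcs was proposed in [FLW23], where an exponentially small success probability was suggested to be attainable. We show that no more is possible.

**Theorem 3.** *Let $T$ consist of $k$ equally spaced arcs of length $\pi/k$ on the unit circle. For every $N$ and every $r\ge4$, the (1+1) NA with local or harmonic mutation reaches fitness $3/4$ within $t$ evaluations with probability at most $4te^{-k/32}$. The GNA with $N=2k$ reaches this fitness within an expected number of $k^{O(1)}$ generations.*

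*Proof.* In any arc, the measure of the positive points exceeds that of the negative points by at most $1/(2k)$. A union of $N$ arcs is a disjoint union of at most $N$ arcs, so its fitness is at most $1/2+N/(2k)$. We may therefore assume $N\ge k/2$.

A network covering the whole circle has fitness $1/2$. Until a different kind of network is sampled, the algorithm thus agrees with the random walk that accepts every mutation. Condition on all increments of this walk. At any fixed time the indices are then independent. Each bias is at most zero with probability at least $1/2$. Each angle lies in a given quadrant with probability at least $\lfloor r/4\rfloor/(r+1)\ge1/8$. A neuron with both properties covers that quadrant. So the circle is not covered with probability at most $4(15/16)^N\le4e^{-k/32}$. A union bound over the $t$ samples proves the first claim.

For the GNA, a random neuron covers at least $7/8$ of a given target arc, and nothing outside it, with probability $\Omega(k^{-3})$. Indeed, it suffices that its angle and its bias lie in intervals of lengths $\Omega(k^{-1})$ and $\Omega(k^{-2})$. If it is the first of two neurons appended to the empty network, tuning leaves it unchanged, and Step 4 may delete the second. Outcome 1 of Lemma 6 therefore has probability $k^{-O(1)}$, with $\delta=1/(16k)$. The induction of Lemma 7 gives a sound network with $\mathrm{fn}\le e^{-2}+1/16<1/4$ at size $2k$. $\square$

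This lower bound is caused by the random initialization of a wide network. It supports the principle of starting from a minimal topology, and it does not apply to fixed topologies with other initializations.

## 4 Conclusions

We have shown that growth, protected tuning, crossover and speciation suffice to evolve an OR of threshold neurons in time polynomial in the dimension and the number of neurons. For regular targets, the algorithm finds the minimal size and the weights, with polylogarithmic dependence on the precision. The analysis also identifies a role for protected innovation. The scaffold may lower the fitness severely and is absent from the final network, yet it makes the tuning of another neuron tractable.

The main open question concerns noise. A uniform training set of polynomial size does not reach our windows in high dimensions, so a bound for sampled fitness would need another mechanism. It is also open whether scaffolds are necessary, or whether an elitist algorithm that grows small caps is already efficient. Further tasks are to remove the condition on the span from Theorem 2, to reduce the degrees of the polynomials, and to evolve the output layer as well.

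## References

[APS26] J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[Bau91] E. B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks*, 2(1):5–19, 1991.

[DJW12] B. Doerr, D. Johannsen, C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[DRWW11] M. Dietzfelbinger, J. E. Rowe, I. Wegener, P. Woelfel. Precision, local search and unimodal functions. *Algorithmica*, 59(3):301–322, 2011.

[Fel08] V. Feldman. Evolvability from learning algorithms. In *Proc. of STOC 2008*.

[Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *Proc. of COLT 2011*.

[FHH+10] T. Friedrich, J. He, N. Hebbinghaus, F. Neumann, C. Witt. Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 18(4):617–633, 2010.

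[FL90] S. E. Fahlman, C. Lebiere. The cascade-correlation learning architecture. In *Advances in Neural Information Processing Systems 2*, 1990.

[FLW23] P. Fischer, E. L. Larsen, C. Witt. First steps towards a runtime analysis of neuroevolution. In *Proc. of FOGA 2023*. arXiv:2307.00799.

[FWW24] P. Fischer, J. A. Warwicker, C. Witt. A runtime analysis of bias-invariant neuroevolution and dynamic fitness evaluation. In *Proc. of GECCO 2024*.

[HB16] A. Hadjiivanov, A. Blair. Complexity-based speciation and genotype representation for neuroevolution. In *Proc. of CEC 2016*. arXiv:2010.05176.

[KM09] N. Kohl, R. Miikkulainen. Evolving neural networks for strategic decision-making problems. *Neural Networks*, 22(3):326–337, 2009.

[KP98] S. Kwek, L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 22:53–75, 1998.

[KVV10] V. Kanade, L. G. Valiant, J. Wortman Vaughan. Evolution with drifting targets. In *Proc. of COLT 2010*.

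[LC26] S. Lin, Y. Chen. Provably sub-linear two-timescale neuroevolution with online plasticity. arXiv:2606.20817, 2026.

[LQL+25] Z. Lv, C. Qian, Y. Liu, J. Fan, Y. Sun. Runtime analysis of evolutionary NAS for multiclass classification. arXiv:2506.06019, 2025.

[LQS24] Z. Lv, C. Qian, Y. Sun. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.

[MC15] J.-B. Mouret, J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

[RS58] C. A. Rogers, G. C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33:270–281, 1958.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[SM02] K. O. Stanley, R. Miikkulainen. Evolving neural networks through augmenting topologies. *Evolutionary Computation*, 10(2):99–127, 2002.
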